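\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proc}{Procedure}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Using Echo State Networks to Control Systems Driven by Ergodic Noise: What Can and Cannot Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discounted reinforcement learning, with finitely many actions and a single trajectory, in partially observed systems driven by an arbitrary stationary ergodic process. Regret is the time-averaged loss against an optimal controller that knows the system and reads the learner's whole history.

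We first consider Lipschitz systems with a compact finite-dimensional hidden state, a finite-valued or noisy sensor, and dynamics that are finite, noisy or non-expanding. We prove that one $\varepsilon$-greedy Q-learning algorithm, run on a growing Echo State Network with quantised inputs and whitened states, learns the optimal value functional of every such system, almost surely in time average. Its asymptotic regret is at most $\varepsilon/(1-\gamma)$, where $\gamma$ is the discount factor. No mixing, observability or filter stability is assumed.

Two games then mark the limits of this result. The first shows that no agent has vanishing regret on the whole class, even among two-armed bandits with finitely many observations. The second shows that, with a noiseless real-valued sensor, every agent has asymptotic regret at least $1/4$ in some stationary ergodic two-armed bandit.
\end{abstract}

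\begin{keyword}
Reservoir Computing \sep Reinforcement Learning \sep Stationary Ergodic Processes \sep Partial Observation \sep Universal Consistency
\end{keyword}
\end{frontmatter}

\section{Introduction}

An Echo State Network (ESN) \cite{Jaeger,Maass} converts inputs $z_t$ into \emph{reservoir states} through the recursion
\[
x_{t+1}=\sigma(\boldsymbol{A}x_t+\boldsymbol{C}z_t+\boldsymbol{\zeta}),
\]
where $\sigma$ is the ReLU function and $\boldsymbol{A},\boldsymbol{C},\boldsymbol{\zeta}$ are random. Only a linear readout $W^\top x_t$ is trained. Hart, Olding, Cox, Isupova and Dawes \cite{Hart} proposed ESNs as a basis for reinforcement learning when the Markov property is replaced by stationarity and ergodicity. They treat value as a functional of the whole history, and give an online Q-learning rule aimed at the optimal policy. They analyse the averaged differential equation of this rule under a restriction on a condition number, and leave the convergence of the rule itself as a conjecture.

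Prediction gives a reason to be hopeful about this programme. When actions affect neither the process nor what is observed, a single strategy is asymptotically optimal for \emph{every} stationary ergodic process, finite-valued or real-valued \cite{Ornstein,Algoet}. A controller, however, steers the state and chooses what it sees. While it learns, its data are not stationary even if the underlying noise is. In this paper we ask how much of the universality of prediction survives. We work with finitely many actions, rewards in $[0,1]$ and a discount factor $\gamma<1$. The \emph{regret} of an agent is the time average of the value lost by its actions, as judged by a controller that knows the system and reads the same history.

Our first result (Theorem~\ref{thm:main}) is positive. It concerns \emph{regular} environments. These are Lipschitz systems with a compact finite-dimensional hidden state, a finite-valued or noisy sensor, and dynamics that are finite, noisy or non-expanding. They may be driven by any stationary ergodic process. We show that $\varepsilon$-greedy Q-learning on a growing, whitened ESN with quantised inputs learns the optimal value functional of every regular environment, almost surely in time average. The only regret that remains is the cost of exploring, which is at most $\varepsilon/(1-\gamma)$. The main step (Theorem~\ref{thm:forget}) is that a regular environment has fading memory on average, under every agent.

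Our second result (Theorem~\ref{thm:gamble}) is that this cost cannot be removed. No agent of any kind has vanishing regret in all regular environments, or even in all stationary ergodic two-armed bandits with finitely many observations. Every positive tolerance can therefore be met by one universal agent, but tolerance zero cannot.

Our third result (Theorem~\ref{thm:hint}) shows that the assumption on the sensor cannot be dropped. If observations are real-valued and noiseless, then every agent has asymptotic regret at least $1/4$ in some stationary ergodic two-armed bandit.

The closest positive results assume that the environment forgets. Kara and Y\"uksel \cite{KY} prove that finite-window Q-learning is near optimal in Partially Observed Markov Decision Processes (POMDPs) with stable filters. Leon and Kara \cite{LK} treat an observed state driven by stationary noise whose dependence on its past is weak and decays exponentially. Kara \cite{Kara} proves convergence of Q-learning with quantised features on non-Markov data. These works use a fixed exploration policy and assume that the resulting data are ergodic. Their bounds apply to the value of a fixed learned policy, whereas ours hold in time average along the learner's own trajectory. Farias et al.\ \cite{Farias} give a universal agent for Markov environments of finite order. Dong, Van Roy and Zhou \cite{Dong} allow any environment, but their loss is governed by the worst-case error of the agent's state representation, which need not vanish as a window grows.

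For any countable class of environments with finite alphabets, some agent has vanishing expected regret \cite{Leike}. Our second result separates the stationary ergodic class from all of these. Ryabko and Hutter \cite{RH} study possibility and impossibility under a different criterion, the long-run average reward.

Our proofs borrow several ideas. Averaging a predictor over window lengths comes from the work of Sharan et al.\ \cite{Sharan} on uncontrolled processes. Munos \cite{Munos} analysed Bellman errors in $L^p$ norms. The stage-by-stage construction in our second result is in the tradition of Bailey \cite{Bailey} and B.~Ryabko \cite{BRyabko}.

Section~\ref{sec:back} sets out the definitions and the reservoir, and Section~\ref{sec:new} proves the positive result. Sections~\ref{sec:gamble} and~\ref{sec:hint} present the two games behind the negative results. Section~\ref{sec:conc} concludes.

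\section{Background}\label{sec:back}

Throughout, $\mathcal A$ is a set of $K<\infty$ actions, $\gamma\in[0,1)$ and $B=1/(1-\gamma)$. Logarithms are natural unless marked otherwise, and $\TV$ is half the $\ell^1$ distance.

\begin{definition}
(Environment and agent) At time $t=0,1,\ldots$ an agent with history $h_t=(a_0,o_0,\ldots,a_{t-1},o_{t-1})$ chooses $a_t\in\mathcal A$. It then receives an observation $o_t\in[0,1]^d$ with law $\nu(\cdot\mid h_t,a_t)$. The kernel $\nu$ is the \emph{environment}, and the first coordinate of $o_t$ is the reward $r_t$. An \emph{agent} is any measurable rule that selects $a_t$ from $h_t$ and an independent random seed.
\end{definition}

The optimal value functionals are the unique bounded solutions of
\begin{equation}\label{eq:bellman}
Q^*(h_t,a_t)=\E\big[r_t+\gamma V^*(h_{t+1})\mid h_t,a_t\big],\qquad V^*(h)=\max_a Q^*(h,a).
\end{equation}
They take values in $[0,B]$.

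\begin{definition}
(Regret) The regret after $T$ steps is
\[
\Reg_T=\frac1T\sum_{t<T}\big(V^*(h_t)-Q^*(h_t,a_t)\big).
\]
We call the $t$th summand the \emph{gap} at time $t$. It lies in $[0,B]$.
\end{definition}

The amount by which the agent's expected discounted return from time $t$ falls short of $V^*(h_t)$ is the expected discounted sum of its future gaps. Vanishing regret is thus the weak asymptotic optimality of Lattimore and Hutter \cite{LH}. By \eqref{eq:bellman},
\begin{equation}\label{eq:identity}
T\,\Reg_T=\sum_{t<T}\big((1-\gamma)V^*(h_t)-r_t\big)+\gamma\big(V^*(h_0)-V^*(h_T)\big)+N_T,
\end{equation}
where $N_T$ is a martingale with mean zero and bounded increments.

\begin{definition}\label{def:regular}
(Regular environment) Let $\mathcal S$ be a compact subset of a finite-dimensional normed space. Let $\mathcal O\subset[0,1]^d$ and $\mathcal E\subset[0,1]^{d'}$ be compact, and equip $\mathcal Y=\mathcal O\times\mathcal E$ with the sup norm and a product probability measure $m$. Let $(\xi_t)_{t\in\mathbb Z}$ be a stationary ergodic process on a standard Borel space, called the \emph{driver}, and let $s_0\in\mathcal S$ be random or fixed.

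Given the whole driver and everything that has happened up to the choice of $a_t$, a pair $y_t=(o_t,\eta_t)$ is drawn with $m$-density $g(\cdot\mid s_t,a_t,\xi_t)$. The state then moves to
\[
s_{t+1}=f(s_t,a_t,y_t,\xi_t).
\]
The agent sees only $o_t$. The environment is \emph{regular} if $f,g$ are measurable and there is a constant $C$ such that, for all arguments,
\begin{align}
|g(y\mid s,a,\xi)-g(y'\mid s',a,\xi)|&\le C\big(\|y-y'\|+\|s-s'\|\big),\tag{R1}\\
\|f(s,a,y,\xi)-f(s',a,y',\xi)\|&\le\|s-s'\|+C\|y-y'\|.\tag{R2}
\end{align}
\end{definition}

\begin{remark}\label{rem:examples}
After rescaling into unit cubes, the following systems are regular for every stationary ergodic driver.
\begin{enumerate}
\item[(a)] Any system with finitely many states and observations. Take $\eta_t=s_{t+1}$ and $m$ uniform.
\item[(b)] Any system $s_{t+1}=F_1(s_t,a_t,\xi_t)+\text{noise}$, $o_t=F_2(s_t,a_t,\xi_t)+\text{noise}$, where $F_1,F_2$ are bounded and uniformly Lipschitz in $s$, and the noises are independent with fixed, compactly supported Lipschitz densities. Take $\eta_t=s_{t+1}$ and $m$ Lebesgue. Here $f$ does not depend on $s$, so $F_1$ may be chaotic.
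\item[(c)] Any system with a sensor as in (b) and noiseless dynamics that are non-expanding on $\mathcal S$. Take $\mathcal E$ to be a point.
\end{enumerate}
\end{remark}

\begin{definition}
(Stationary ergodic bandit) A stationary ergodic two-armed bandit is a stationary ergodic process $(o_t(0),o_t(1))_{t\in\mathbb Z}$. Playing $a$ at time $t$ returns $o_t(a)$. If there are finitely many possible observations, the bandit is regular by Remark~\ref{rem:examples}(a).
\end{definition}

In the last two definitions, $\nu(\cdot\mid h,a)$ is the conditional law of the next observation when the actions listed in $(h,a)$ are fixed in advance. Since the seed is independent, it is also the conditional law under every agent.

We use three standard facts in addition to the ergodic theorem.
\begin{enumerate}
\item[(F1)] (Strong law for martingales) If the martingale differences $X_t$ have bounded second moments, then $\sum_{t<T}X_t=o(T)$ almost surely.
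\item[(F2)] (Barron's lemma \cite{Barron}) If $Z_T\ge0$ and $\E Z_T\le1$ for all $T$, then $\log Z_T\le o(T)$ almost surely. Indeed $\PP(Z_T>T^2)\le T^{-2}$, which is summable.
\item[(F3)] (Shannon--McMillan--Breiman \cite{CT}) Let $G$ be a finite-valued stationary ergodic process with word probabilities $P$, and let $H_L$ be the entropy of $(G_0,\ldots,G_{L-1})$. Then $H_L/L$ converges to a limit $\mathsf h$, and $-T^{-1}\log P(G_0,\ldots,G_{T-1})\to\mathsf h$ almost surely.
\end{enumerate}

We now describe the reservoir. Partition the unit cube into dyadic \emph{cells} of side $2^{-k}$, and let $[o]$ be the cell containing $o$. The \emph{$(k,L)$-window} at time $t$, with trial action $a$, is
\[
w_t(a)=\big(([o_{t-L}],a_{t-L+1}),\ldots,([o_{t-2}],a_{t-1}),([o_{t-1}],a)\big).
\]
Entries from before time $0$ take a fixed default value, and we write $w_t=w_t(a_t)$. There are $D^L$ windows, where $D=2^{kd}K$. Each pair is fed to the ESN as a standard basis vector of $\mathbb R^D$.

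The following reservoir is the one of Gonon, Grigoryeva and Ortega \cite{Gonon} used in \cite{Hart}. We omit its mirrored half because our inputs are non-negative.

\begin{proc}\label{proc}
(Drawing a reservoir for given $k,L$) Let $S$ be the $DL\times DL$ matrix that shifts $L$ blocks of size $D$ down by one place, and let $E$ be the $DL\times D$ matrix that inserts a new top block. Draw the $N$ rows of $\boldsymbol a$ uniformly from the unit ball of $\mathbb R^{DL}$ and the $N$ entries of $\zeta$ uniformly from $[-\sqrt L,\sqrt L]$, all independently. Set
\[
\boldsymbol A=\begin{bmatrix}S&0\\ \boldsymbol aS&0\end{bmatrix},\qquad
\boldsymbol C=\begin{bmatrix}E\\ \boldsymbol aE\end{bmatrix},\qquad
\boldsymbol\zeta=\begin{bmatrix}0\\ \zeta\end{bmatrix}.
\]
After reading a window $w$, whose inputs stack to form $u_w\in\{0,1\}^{DL}$, the ESN is in state $x(w)=(u_w,\sigma(\boldsymbol au_w+\zeta))$. Add neurons one at a time until the vectors $x(w)$ are linearly independent. Let $\Sigma^+$ be the pseudoinverse of $\Sigma=\sum_w x(w)x(w)^\top$.
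\end{proc}

\begin{lemma}\label{lem:white}
Procedure~\ref{proc} stops almost surely, and then $x(w)^\top\Sigma^+x(w')=\one\{w=w'\}$.
\end{lemma}

\begin{proof}
Suppose that $\sum_w\lambda_wx(w)=0$ with $\lambda\ne0$, and draw a new neuron $(\boldsymbol a_i,\zeta_i)$. Almost surely the numbers $\boldsymbol a_i\cdot u_w$ are distinct and lie in $(-\sqrt L,\sqrt L)$. The function $\zeta_i\mapsto\sum_w\lambda_w\sigma(\boldsymbol a_i\cdot u_w+\zeta_i)$ then has a kink inside that interval, so it is non-zero on a set of positive measure. Each new neuron therefore breaks this linear relation with the same positive probability, and the rank eventually increases. This can happen at most $D^L$ times. Finally, a matrix $X$ with independent columns satisfies $X^\top(XX^\top)^+X=I$.
\end{proof}

\section{New results for ESNs}\label{sec:new}

\subsection{Regular environments have fading memory on average}

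The reservoir retains only a quantised window. Our first task is to show that this window predicts almost as well as the exact and complete history, whatever the agent does. Let $\nu_t$ be the law of the cell $[o_t]$ given $(h_t,a_t)$.

\begin{theorem}\label{thm:forget}
Let the environment be regular and let $\beta>0$. There exist $k,L\in\mathbb N$ with $2^{-k}\le\beta$, and a map $\hat\nu$ from $(k,L)$-windows to distributions on cells, such that under every agent
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\TV\big(\nu_t,\hat\nu(w_t)\big)^2\le\beta\qquad\text{almost surely.}
\]
\end{theorem}

The observed process need not be stationary, so ergodic theory does not apply to it. We apply ergodic theory instead to a finite table listing how the system \emph{would} respond to each action from each point of a net. No agent can influence this table.

\begin{proof}
Our choice of $k,L,\hat\nu$ will not depend on the agent. We may therefore condition on the seed and assume that the agent is deterministic.

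Fix a large integer $n$ and set $k=\lceil2\log_2n\rceil$, so that cells have diameter at most $n^{-2}$. We partition $\mathcal Y$ into cells in the same way as $\mathcal O$ and discard the null cells. Let $J$ be the number of cells of $\mathcal Y$ that remain, and pick a point $y^c\in\mathcal Y$ in each such cell $c$. Let $\mathcal N\subset\mathcal S$ be an $n^{-2}$-net of least size. Both $\log J$ and $\log|\mathcal N|$ are $O(\log n)$. In bounds of this form, the constants depend only on the environment.

\emph{Step 1: the response table.} We use correlated sampling \cite{Holenstein}. Let $U$ be an infinite list of independent pairs $(c,u)$, with $c$ a uniform cell and $u$ uniform on $[0,1]$. For a distribution $\pi$ on cells, let $\mathrm{Pick}(U,\pi)$ be the cell of the first pair with $u<\pi(c)$. This cell has law $\pi$. The first pair accepted by at least one of $\pi,\pi'$ is accepted by only one of them with probability $\|\pi-\pi'\|_1/\sum_c\max(\pi(c),\pi'(c))$. Hence
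\begin{equation}\label{eq:pick}
\PP\big(\mathrm{Pick}(U,\pi)\ne\mathrm{Pick}(U,\pi')\big)\le\|\pi-\pi'\|_1.
\end{equation}

Let $(U_t)$ be independent copies of $U$, independent of $(s_0,\xi)$, and let $\pi_t(s,a)$ be the cell probabilities of $g(\cdot\mid s,a,\xi_t)$. We may generate $y_t$ by first setting $c_t=\mathrm{Pick}(U_t,\pi_t(s_t,a_t))$, and then drawing $y_t$ from $g_t:=g(\cdot\mid s_t,a_t,\xi_t)$ conditioned on $c_t$. Write $\omega=(s_0,\xi,(U_t))$.

Let $G_t$ be the table which lists, for all $s\in\mathcal N$, $a\in\mathcal A$ and cells $c$,
\[
\hat c_t(s,a)=\mathrm{Pick}(U_t,\pi_t(s,a)),\qquad
\hat f_t(s,a,c)=\text{the point of $\mathcal N$ nearest to }f(s,a,y^c,\xi_t),
\]
with ties broken in a fixed order. This is a fixed, finite-valued function of $(\xi_t,U_t)$. The product of an ergodic process with an independent i.i.d.\ process is ergodic, so $G$ is stationary and ergodic. By (F3) we can choose a multiple $L$ of $n$ such that $H_L/L\le\mathsf h+1/n$.

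\emph{Step 2: a finite model.} Define a model that runs for $L$ steps as follows. It draws $(G_0,\ldots,G_{L-1})$ from the stationary law. At each step $j$ divisible by $n$, it draws a state $\hat s_j$ uniformly from $\mathcal N$. Given $a_j$, it sets $c_j=\hat c_j(\hat s_j,a_j)$ with probability $1-1/n$, and otherwise draws $c_j$ uniformly. It draws $y_j$ from $m$ conditioned on $c_j$. Unless a new state is due, it then sets $\hat s_{j+1}=\hat f_j(\hat s_j,a_j,c_j)$.

Because $m$ is a product measure, the position of $o_j$ within its cell carries no information in this model. The conditional law of $[o_j]$ given the past is therefore a strictly positive function $\bar\nu_j$ of $(a_0,[o_0],\ldots,[o_{j-1}],a_j)$. We regard $\bar\nu_j$ as a function of a $(k,L)$-window through its most recent entries, and define
\[
\hat\nu=\frac1L\sum_{j=0}^{L-1}\bar\nu_j.
\]

For an offset $i\in\{0,\ldots,L-1\}$, cut time at $i,i+L,i+2L,\ldots$ and let the agent interact with an independent copy of the model on each piece, including $[0,i)$. We call this the $i$th reference process. Let $\bar\nu^i_t$ be its conditional law for $[o_t]$. For $t\ge L$ we have $\bar\nu^i_t=\bar\nu_{(t-i)\bmod L}(w_t)$, and so
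\begin{equation}\label{eq:average}
\hat\nu(w_t)=\frac1L\sum_i\bar\nu^i_t.
\end{equation}

\emph{Step 3: comparing likelihoods.} Write $G$ and $y$ for the first $T$ terms of these sequences. Let $P(G)$ and $\bar P_i(G)$ be the true and reference probabilities of $G$. Let $\ell(y\mid\omega)$ be the true $m^T$-density of $y$ given $\omega$, and let $\bar\ell_i(y\mid G)$ be its reference density given $G$. Put
\[
\Lambda^i_T=\sum_{t<T}\log\frac{\nu_t([o_t])}{\bar\nu^i_t([o_t])},\qquad
Z_T=\frac{\bar P_i(G)\,\bar\ell_i(y\mid G)}{P(G)\,\ell(y\mid\omega)}\,e^{\Lambda^i_T}.
\]
Integrating first over $y$ and then over $\omega$ shows that $\E Z_T$ is at most the expectation of $e^{\Lambda^i_T}$ under the reference process. Each factor of $e^{\Lambda^i_T}$ has conditional mean at most one under that process, so $\E Z_T\le1$. By (F2), almost surely
\begin{equation}\label{eq:split}
\Lambda^i_T\le\log\frac{P(G)}{\bar P_i(G)}+\log\frac{\ell(y\mid\omega)}{\bar\ell_i(y\mid G)}+o(T).
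\end{equation}

Every block of $L$ consecutive times is a piece for exactly one offset. Hence $\sum_i\log\bar P_i(G)$ differs from $\sum_{t\le T-L}\log P(G_t,\ldots,G_{t+L-1})$ by a quantity that is bounded in $T$. The ergodic theorem and (F3) give
\begin{equation}\label{eq:first}
\lim_{T\to\infty}\frac1{LT}\sum_i\log\frac{P(G)}{\bar P_i(G)}=\frac{H_L}L-\mathsf h\le\frac1n.
\end{equation}

\emph{Step 4: shadowing the state.} The density $\bar\ell_i(y\mid G)$ is an average over at most $T/n+2$ uniform draws from $\mathcal N$. We bound it below by the single term in which every draw is the net point nearest to the true state. Between draws, (R2) gives
\[
\|s_{t+1}-\hat s_{t+1}\|\le\|s_t-\hat s_t\|+(C+1)n^{-2},
\]
so $\|s_t-\hat s_t\|\le(C+1)/n$ at all times.

Call $t$ a \emph{miss} if $c_t\ne\hat c_t(\hat s_t,a_t)$. Set $\kappa_t=1/(nJ)$ at a miss, and $\kappa_t=1-1/n$ otherwise. Let $\bar g_t$ be the $m$-average of $g_t$ over each cell. On the realised path,
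\[
\ell(y\mid\omega)=\prod_{t<T}\frac{g_t(y_t)}{\bar g_t(y_t)\,m(c_t)},\qquad
\bar\ell_i(y\mid G)\ge|\mathcal N|^{-T/n-2}\prod_{t<T}\frac{\kappa_t}{m(c_t)}.
\]
Therefore
\begin{equation}\label{eq:second}
\log\frac{\ell(y\mid\omega)}{\bar\ell_i(y\mid G)}\le\Big(\frac Tn+2\Big)\log|\mathcal N|+\sum_{t<T}\log\frac1{\kappa_t}+\sum_{t<T}\log\frac{g_t(y_t)}{\bar g_t(y_t)}.
\end{equation}

Condition on $s_0$, the whole driver, and $(U_u,y_u)_{u<t}$. This determines $s_t,\hat s_t,a_t$ and leaves $U_t$ independent. By \eqref{eq:pick} and (R1), a miss has conditional probability at most $C(C+1)/n$. So $\log(1/\kappa_t)$ is bounded for fixed $n$ and has conditional mean $O(n^{-1}\log n)$.

By (R1) we also have $g_t\le1+C$ and $|g_t-\bar g_t|\le Cn^{-2}$. The last summand in \eqref{eq:second} therefore has conditional mean
\[
\int\big(g_t\log g_t-\bar g_t\log\bar g_t\big)\,dm=O(n^{-2}\log n).
\]
Its conditional second moment is at most $2\int(g_t\log^2g_t+\bar g_t\log^2\bar g_t)\,dm$, which is bounded. Applying (F1) to \eqref{eq:second}, and combining the result with \eqref{eq:split} and \eqref{eq:first}, we obtain
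\begin{equation}\label{eq:llr}
\limsup_{T\to\infty}\frac1{LT}\sum_i\Lambda^i_T\le O\Big(\frac{\log n}n\Big)\qquad\text{almost surely.}
\end{equation}

\emph{Step 5: from likelihoods to total variation.} Fix $i$ and let $\rho_t=\sum_c(\nu_t(c)\bar\nu^i_t(c))^{1/2}$, where the sum is over the cells of $\mathcal O$. Under the true law, $e^{-\Lambda^i_T/2}\prod_{t<T}\rho_t^{-1}$ has mean one. The Cauchy--Schwarz inequality gives $\TV(\nu_t,\bar\nu^i_t)^2\le1-\rho_t^2\le-2\log\rho_t$. By (F2),
\[
\sum_{t<T}\TV(\nu_t,\bar\nu^i_t)^2\le\Lambda^i_T+o(T).
\]
Now average over $i$, and use \eqref{eq:average}, \eqref{eq:llr} and the convexity of $\TV^2$. Taking $n$ large completes the proof.
\end{proof}

\subsection{Training the readout online}

We now turn to learning. The algorithm below is Q-learning \cite{Watkins} on the reservoir states. It differs from the online rule of \cite{Hart} in that the inputs are quantised, the update is whitened by $\Sigma^+$, the reservoir grows, and the agent acts on its own estimates.

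\begin{algo}\label{alg}
(Online learning with a growing ESN) The inputs are $\mathcal A$, $d$, $\gamma$ and $\varepsilon\in(0,1]$. Stage $1$ begins at time $0$, and stage $j\ge2$ begins at time $2^{j^3}$. At the start of stage $j$, draw a reservoir by Procedure~\ref{proc} with $k=L=j$, feed it the most recent inputs, and set $W=0$. Then at each time $t$ of the stage:
\begin{enumerate}
\item Compute $\hat Q_t(a)=W^\top x(w_t(a))$ for every $a\in\mathcal A$.
\item With probability $\varepsilon$ choose $a_t$ uniformly. Otherwise choose a maximiser of $\hat Q_t$.
\item Observe $o_t$ and compute $\delta_t=r_t+\gamma\max_aW^\top x(w_{t+1}(a))-\hat Q_t(a_t)$.
\item Replace $W$ by $W+j^{-1}\delta_t\,\Sigma^+x(w_t)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1)$ and $\varepsilon\in(0,1]$. In every regular environment, Algorithm~\ref{alg} almost surely satisfies
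\[
\lim_{T\to\infty}\frac1T\sum_{t<T}\max_a\big|\hat Q_t(a)-Q^*(h_t,a)\big|=0
\qquad\text{and}\qquad
\limsup_{T\to\infty}\Reg_T\le\frac\varepsilon{1-\gamma}.
\]
\end{theorem}

\begin{proof}
Choose an even integer $p\ge2$ so large that $\theta:=\gamma(K/\varepsilon)^{1/p}<1$. For a bounded sequence define the shift-invariant seminorm
\[
\|X_t\|_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}|X_t|^p\Big)^{1/p}.
\]
Let $\mathcal F_t$ contain everything the agent has seen or drawn before it selects $a_t$, and let $\E_t$ denote expectation given $\mathcal F_t$ and $a_t$.

Suppose that $X_t(a)$ is bounded and $\mathcal F_t$-measurable, and write $\bar X_t=\max_a|X_t(a)|$. Every action has conditional probability at least $\varepsilon/K$, so $\bar X_t^p\le(K/\varepsilon)\,\E[|X_t(a_t)|^p\mid\mathcal F_t]$. Also $(\E_t\bar X_{t+1})^p\le\E_t\bar X^p_{t+1}$. By (F1), almost surely
\begin{equation}\label{eq:cover}
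\|\E_t\bar X_{t+1}\|_p\le\|\bar X_t\|_p\le(K/\varepsilon)^{1/p}\|X_t(a_t)\|_p.
\end{equation}

\emph{Step 1: a fixed table approximates $Q^*$.} Fix $\beta>0$ and take $k,L,\hat\nu$ from Theorem~\ref{thm:forget}. For a cell $c$ of observations, let $r(c)$ be the lower endpoint of its first coordinate. Let $w\cdot(c,a)$ be the window obtained from $w$ by appending $(c,a)$ and dropping the oldest pair. By Banach's fixed point theorem, there is a table $q$ on $(k,L)$-windows, with values in $[0,B]$, such that
\[
q(w)=\sum_c\hat\nu(w)(c)\Big(r(c)+\gamma\max_aq\big(w\cdot(c,a)\big)\Big).
\]
Put $e_t(a)=q(w_t(a))-Q^*(h_t,a)$. Comparing the last equation with \eqref{eq:bellman} gives
\[
|e_t(a_t)|\le2^{-k}+B\,\TV\big(\nu_t,\hat\nu(w_t)\big)+\gamma\,\E_t\bar e_{t+1}.
\]
Since $\TV^p\le\TV^2$, Theorem~\ref{thm:forget} and \eqref{eq:cover} yield
\begin{equation}\label{eq:approx}
\|e_t(a_t)\|_p\le\frac{\beta+B\beta^{1/p}}{1-\theta}.
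\end{equation}

\emph{Step 2: a potential function.} In stage $j$, let $Q_t(w)=W^\top x(w)$ be the readout at time $t$ on the $M_j=(2^{jd}K)^j$ windows of that stage. By Lemma~\ref{lem:white}, the update adds $\delta_t/j$ to $Q_t(w_t)$ and changes no other entry. So all entries remain in $[0,B]$, and $|\delta_t|\le B$.

When $j\ge\max(k,L)$, we may regard $q$ as a function of the windows of stage $j$. Define
\[
\Psi_t=\sum_w\big(Q_t(w)-q(w)\big)^p\in[0,M_jB^p],\qquad D_t=\hat Q_t(a_t)-q(w_t).
\]
By Taylor's theorem, one update increases $\Psi_t$ by at most $p\,\delta_tD_t^{p-1}/j+p^2B^p/(2j^2)$. Summing over the first $\tau$ steps of the stage gives
\[
\sum\delta_tD_t^{p-1}\ge-\frac{jM_jB^p}p-\frac{\tau pB^p}{2j}.
\]
Because $\sum_{i\le j}iM_i=o(2^{j^3})$, summing over the stages gives $\sum_{t<T}\delta_tD_t^{p-1}\ge-o(T)$. By (F1), almost surely
\begin{equation}\label{eq:drift}
\sum_{t<T}D_t^{p-1}\,\E_t\delta_t\ge-o(T).
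\end{equation}

\emph{Step 3: contraction.} Let $\Delta_t(a)=\hat Q_t(a)-Q^*(h_t,a)$, so that $\Delta_t(a_t)=D_t+e_t(a_t)$. By \eqref{eq:bellman},
\[
\E_t\delta_t=-\Delta_t(a_t)+\gamma\,\E_t\Big[\max_aQ_t(w_{t+1}(a))-V^*(h_{t+1})\Big].
\]
Except at the last step of a stage, $Q_t(w_{t+1}(a))$ is within $B/j$ of $\hat Q_{t+1}(a)$. So $\E_t\delta_t=-D_t+R_t$, where $R_t$ is bounded and, outside a set of times of density zero,
\[
|R_t|\le|e_t(a_t)|+\gamma\,\E_t\bar\Delta_{t+1}+B/j.
\]
H\"older's inequality and \eqref{eq:drift} give $\|D_t\|_p^p\le\|D_t\|_p^{p-1}\|R_t\|_p$. Together with \eqref{eq:cover}, this implies
\[
\|D_t\|_p\le\|e_t(a_t)\|_p+\theta\|\Delta_t(a_t)\|_p,
\qquad\text{and hence}\qquad
\|\Delta_t(a_t)\|_p\le\frac{2\|e_t(a_t)\|_p}{1-\theta}.
\]
The sequence $\Delta_t$ does not depend on $\beta$. Letting $\beta\to0$ along a sequence in \eqref{eq:approx}, and using \eqref{eq:cover} once more, we find that $\|\bar\Delta_t\|_p=0$ almost surely. This proves the first claim.

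A greedy step has gap at most $2\bar\Delta_t$. The exploring steps have limiting frequency $\varepsilon$ and gap at most $B$. This proves the second claim.
\end{proof}

\subsection{Bee World and the market maker}

Theorem~\ref{thm:main} covers versions of both examples in \cite{Hart}, provided that the actions are restricted to a finite set and the observations carry noise as in Remark~\ref{rem:examples}(b).

In Bee World, a bee moves around a circle and senses only the nectar at its own position. Its moves are isometries, so Remark~\ref{rem:examples}(c) applies. The nectar may follow the sinusoid of \cite{Hart} with a stationary ergodic phase. It may equally be any bounded field that is stationary and ergodic in time and uniformly Lipschitz in position.

For a market maker with inventory limits, $s_{t+1}$ is $s_t+a_t+\xi_t$ clipped to an interval. This map is also non-expanding. The order flow $\xi_t$ may be any stationary ergodic process, including one with long memory.

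\begin{remark}
Condition (R2) cannot simply be weakened to a Lipschitz bound. Let $\mathcal S$ be the middle-thirds Cantor set, let $f$ be the shift on ternary digits, and reward a correct guess of the leading digit. For each fixed $s_0$ we have $V^*(h_t)=B$. If the digits of $s_0$ are chosen by tossing coins, a given agent earns $1/2$ per step on average. By \eqref{eq:identity}, its regret tends to $1/2$ for almost every fixed $s_0$.
\end{remark}

\section{The Gambling Game}\label{sec:gamble}

It is natural to try to remove the remaining regret in Theorem~\ref{thm:main} by letting $\varepsilon$ decay. We now show that neither this nor any other method can succeed on the whole class.

\begin{theorem}\label{thm:gamble}
Let $\gamma\in[0,1)$. There is a finite observation set such that, for every agent, some stationary ergodic two-armed bandit with this observation set gives $\limsup_{T\to\infty}\E\,\Reg_T>0$.
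\end{theorem}

In the game, the agent either takes a safe reward or gambles on a hidden bit. If the bit occasionally flips unpredictably, an agent with vanishing regret must almost stop gambling. We then replace most of these flips by a code which the agent has not had time to learn. An informed controller can follow the coded bit after seeing it only once.

\begin{proof}
Suppose that some agent has $\E\,\Reg_T\to0$ in every stationary ergodic bandit of the following form. There are three bit sequences: markers $v_t$, clues $u_t$ and prizes $b_t$. The safe action pays $c=1-(1-\gamma)/4$, and the gamble pays $b_t$. The observation is $(r_t,v_t,u_t)$. Note that $V^*\ge cB=B-1/4$.

\emph{The bandits.} Let the markers be independent fair bits, and let $\varrho_t$ be the number of consecutive zeros ending at $v_t$. We will choose integers $0=n_0<n_1<\cdots$ and odd primes $P_0<P_1<\cdots$. Time $t$ has \emph{level} $j$ if $n_j\le\varrho_t<n_{j+1}$.

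A \emph{code} $\Gamma$ is a sequence of maps $\Gamma_j:\mathbb Z/P_j\to\{0,1\}^2$. Draw independent uniform phases $\phi_j\in\mathbb Z/P_j$ and an independent fair bit $b_0$. At each time $t\in\mathbb Z$, with level $j$ say, set
\[
(u_t,d_t)=\Gamma_j(\phi_j+t),\qquad b_{t+1}=b_t\oplus d_t.
\]
This defines a stationary bandit $\nu_\Gamma$.

Let $\nu^k_\Gamma$ be the variant in which $(u_t,d_t)$ are fresh fair bits whenever $\varrho_t\ge n_k$. It depends only on $n_0,\ldots,n_k$ and on $P_j,\Gamma_j$ for $j<k$. In this variant we could equally draw $b_{t+1}$ afresh at those times. So $\nu_\Gamma^k$ is a factor of the product of an i.i.d.\ process with the cyclic rotation on $\prod_{j<k}\mathbb Z/P_j$, and is therefore ergodic.

If $\Gamma$ is uniformly random, then the first $P_k$ steps have the same law in $\nu_\Gamma$ as in $\nu^k_\Gamma$, after averaging over $\Gamma$. The reason is that no entry of a map $\Gamma_j$ with $j\ge k$ is used twice in that time.

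\emph{The agent sometimes gambles.} In $\nu^0_\Gamma$ all markers, clues and prizes are independent fair bits. Suppose that, on the event $v_0=1$, the agent almost surely never gambles there. It then behaves in the same way when every prize is replaced by $1$, and so has expected regret at least $(1-c)/2$ in that bandit. This is excluded. Hence there is a time $t_0$ such that, in $\nu^0_\Gamma$, the event
\[
F=\{v_0=1\text{ and the agent gambles before time }t_0\}
\]
has some probability $\alpha>0$.

\emph{In $\nu^k_\Gamma$ the agent rarely gambles.} Call $\tau\ge n_k$ a \emph{scramble} if $\varrho_\tau\ge n_k$. Scrambles are visible in the markers. Call a gamble at time $t$ \emph{blind} if there is a scramble $\tau<t$ with no gamble strictly between $\tau$ and $t$. In that case, flipping the fresh bit $d_\tau$ flips $b_t$ and leaves $h_t$ unchanged. So $b_t$ is fair given $h_t$, the gamble has value at most $1/2+\gamma B=B-1/2$, and its gap is at least $1/4$. The expected frequency of blind gambles must therefore tend to zero.

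Fix $M\in\mathbb N$. If the agent gambles at time $t$ and there is a scramble in $[t-M,t)$, then there is a blind gamble in $(t-M,t]$. The number of gambles is thus at most $M$ times the number of blind gambles, plus the number of times with no scramble in the preceding $M$ steps. The limiting frequency of the latter tends to zero as $M\to\infty$. So the expected frequency of all gambles tends to zero.

\emph{Choosing the parameters.} Suppose that $n_0,\ldots,n_k$ and $P_0,\ldots,P_{k-1}$ have been chosen. Let $I_k$ be the set of times $t\in[n_k,P_k/2)$ with $\varrho_t=n_k$. These times have level $k$ and can be recognised from the observed markers. Say that $\phi_k$ is \emph{identified} if no other phase reproduces the clues on $I_k$.

Since $P_k$ is prime, for any shift $e\ne0$ the pairs $\{z,z+e\}$ form a single cycle on $\mathbb Z/P_k$. Any proper subset of its edges is a forest. So, for uniformly random $\Gamma_k$, a given wrong phase reproduces the clues with probability $2^{-|I_k|}$. Moreover $|I_k|/P_k\to2^{-n_k-2}$ in probability as $P_k\to\infty$. We can therefore choose the next prime $P_k>2t_0$ so large that:
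\begin{enumerate}
\item[(i)] $\phi_k$ is identified except with probability $\alpha2^{-k-3}$;
\item[(ii)] in each of the finitely many bandits $\nu^k_\Gamma$, the expected number of gambles before time $P_k$ is at most $P_k/(k+1)$.
\end{enumerate}
Then choose $n_{k+1}>n_k$ such that $P_k2^{-n_{k+1}}\le\alpha/4$.

\emph{The contradiction.} Draw $\Gamma$ uniformly, draw an ergodic component $\mu$ of $\nu_\Gamma$ according to the ergodic decomposition, and run the agent in $\mu$. The trajectory has the same overall law as in $\nu_\Gamma$ with $\Gamma$ random. So $\PP(F)=\alpha$, and by (ii) the expected reward before time $P_k$ is at most $cP_k+P_k/(k+1)$.

Let $F_k$ be the event that $F$ occurs, that $\phi_0,\ldots,\phi_k$ are identified, and that no time in $[0,P_k)$ has level above $k$. Then $\PP(F_k)\ge\alpha-\alpha/4-\alpha/4=\alpha/2$. Both $F_k$ and $b_t\oplus b_0$ are determined by the seed, markers, phases and code, which are independent of $b_0$. Hence $\PP(F_k,\ b_t=1)\ge\alpha/4$ for every $t$.

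Let $P_k/2\le t<P_k$. On $F_k$, the pair $(\Gamma,h_t)$ determines the level of every time in $[0,t)$, the relevant phases, and one earlier prize. It therefore determines $b_t$. If $b_t=1$, then gambling once and playing safe thereafter shows that $V^*_\mu(h_t)\ge cB+1-c$. At all other times $V_\mu^*(h_t)\ge cB$. By \eqref{eq:identity},
\[
\liminf_{k\to\infty}\E\,\Reg_{P_k}\ge(1-\gamma)(1-c)\,\alpha/8>0,
\]
where the expectation includes the draw of $\mu$. But $\E[\Reg_T\mid\mu]\to0$ for every ergodic $\mu$ by assumption, and the regret is bounded. This contradicts the dominated convergence theorem.
\end{proof}

\section{The Hint Game}\label{sec:hint}

For prediction, universality extends from finite-valued to real-valued processes \cite{Algoet}. For control it does not, even in the approximate form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hint}
There is a probability distribution on stationary ergodic two-armed bandits, with observations in $[0,1]^2$, with the following property. For every $\gamma\in[0,1)$ and every agent, almost every bandit gives
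\[
\liminf_{T\to\infty}\Reg_T\ge\frac14\qquad\text{almost surely.}
\]
Each of these bandits is a factor of an i.i.d.\ process.
\end{theorem}

Here the agent guesses coin tosses. There are infinitely many channels, and each supplies an encrypted hint when the recent success rate is below a threshold. The thresholds increase to $3/4$. The channels that the agent has deciphered cannot lift its success rate to the next threshold. The next channel therefore stays open, supplying hints that the agent cannot yet read.

\begin{proof}
\emph{The bandits.} Let $n_1=100$ and $n_{j+1}=n_j^3$. Let the $b_t$ be independent fair bits, and let $r_t=\one\{a_t=b_t\}$. For each channel $j\ge1$, let the \emph{labels} $u^j_t$ be independent and uniform on a set of size $n_{j+2}^3$, and let $\Gamma_j$ be a map from that set to $\{0,1\}$. The bandit is indexed by $\Gamma=(\Gamma_j)$, which we draw uniformly at random.

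For each $j$, each time $t$ and each pattern $w\in\{0,1\}^{n_j}$, define the message
\[
H^j_t(w)=\begin{cases}
b_t\oplus\Gamma_j(u^j_t)&\text{if }\sum_{i=1}^{n_j}\big(\one\{w_i=b_{t-i}\}-\tfrac34\big)\le-j-10,\\
0&\text{otherwise.}
\end{cases}
\]
Split each message into $n_j$ shares. Shares $2,\ldots,n_j$ are fresh fair bits, and share $1$ is chosen so that the shares sum to the message modulo $2$. Share $i$ of $H^j_t(w)$ is shown at time $t-i$ if and only if $a_{t-i}=w_i$. The labels $u^j_t$ are shown at time $t-1$ under either action.

Each observation consists of the reward and countably many bits, which we pack into the ternary digits of one real number. For fixed $\Gamma$, the process $(o_t(0),o_t(1))$ is a factor of an i.i.d.\ process, so it is stationary and ergodic.

The agent obtains every share of $H^j_t(w)$ exactly when $t\ge n_j$ and $w=(a_{t-1},\ldots,a_{t-n_j})$. Shares $2,\ldots,n_j$ are fresh fair bits when they are shown. For any other message, share $1$ is masked by a bit that is never shown. So, apart from independent noise, $h_t$ consists of the past actions and rewards, the labels up to time $t$, and the completed messages up to time $t$.

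Say that channel $j$ is \emph{open} at time $t$ if $t\ge n_j$ and
\[
\sum_{\tau=t-n_j}^{t-1}\Big(r_\tau-\frac34\Big)\le-j-10.
\]
If some channel is open at time $t$, then $\Gamma$ and $h_t$ determine $b_t$.

\emph{Blind times.} For now, probabilities include the draw of $\Gamma$. Fix $k$. Call $t$ \emph{blind} if no channel $j\le k$ is open at $t$ and, for each $j>k$, the label $u^j_t$ has not appeared before on channel $j$. Whether $t$ is blind is determined by $h_t$. At a blind time, each completed message for time $t$ is either zero or is masked by an entry of $\Gamma$ that no earlier completed message has used. So $r_t$ is a fair bit given $h_t$ and the seed.

Let $F_k$ be the event that no channel $j>k$ repeats a label during times $1,\ldots,n_{k+3}$. By a union bound,
\[
\PP(F_k^c)\le\sum_{j>k}\frac{n_{k+3}^2}{n_{j+2}^3}\le\frac2{n_{k+3}}.
\]

\emph{The success rate stays below the next threshold.} Let $I\subset[0,n_{k+3})$ be an interval of $n_{k+1}$ times, and put $X_t=r_t-3/4+1/n_k$. On $F_k$ we parse $I$ from right to left. If the last unparsed time $t$ is blind, we remove it as a singleton. Otherwise some channel $j\le k$ is open at $t$. We then take the least such $j$ and remove the piece $[t-n_j,t]$, over which the sum of $X$ is at most
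\[
-j-10+\frac14+\frac{n_j+1}{n_k}\le-j-8.
\]
We stop when at most $n_k$ times remain. These contribute at most $n_k$ to the sum.

A parsing is a word over $\{0,1,\ldots,k\}$, where $0$ stands for a singleton. Each word fixes a deterministic set $I_0$ of singleton times. Conditioning successively on the past,
\[
\E\prod_{t\in I_0}\one\{t\text{ is blind}\}\,e^{X_t}\le\Big(\frac{e^{1/4}+e^{-3/4}}2\,e^{1/100}\Big)^{|I_0|}\le0.89^{|I_0|}.
\]
Summing over all words gives
\[
\E\Big[\one_{F_k}\exp\sum_{t\in I}X_t\Big]\le e^{n_k}\sum_{l\ge0}\Big(0.89+\sum_{j\ge1}e^{-j-8}\Big)^l\le10\,e^{n_k}.
\]
So $\PP(F_k,\ \sum_{t\in I}X_t>2n_k)\le10e^{-n_k}$. There are at most $n_{k+3}=n_k^{27}$ intervals $I$, and $n_{k+1}/n_k=n_k^2$. By the Borel--Cantelli lemma, almost surely for all large $k$, every such interval satisfies
\begin{equation}\label{eq:deficit}
\sum_{t\in I}\Big(r_t-\frac34\Big)\le2n_k-n_k^2.
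\end{equation}
By Fubini's theorem, the same holds almost surely for almost every fixed $\Gamma$. We now fix such a $\Gamma$.

\emph{The regret.} Let $k$ be large and let $n_{k+2}\le t<n_{k+3}$. Cutting $[0,t)$ into intervals of length $n_{k+1}$ and applying \eqref{eq:deficit} gives $\sum_{\tau<t}r_\tau\le3t/4+n_{k+1}$. The average reward therefore has upper limit at most $3/4$.

A sliding sum of rewards changes by at most one per step, and $3n_k-n_k^2\le-(k+1)-10$. By \eqref{eq:deficit}, channel $k+1$ is open at time $t$ and remains open for the next $n_k$ steps, whatever actions are taken. A controller that knows $\Gamma$ can win at each of these steps, so $V^*(h_t)\ge B(1-\gamma^{n_k})$. Hence $(1-\gamma)V^*(h_t)\to1$. The theorem now follows from \eqref{eq:identity} and (F1).
\end{proof}

Adding arbitrarily small sensor noise, of the kind in Remark~\ref{rem:examples}(b), makes each of these bandits regular. Theorem~\ref{thm:main} then applies, because the noise also hides the distant channels from the informed controller.

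\section{Conclusions and future work}\label{sec:conc}

We have asked how much of the universality of prediction on stationary ergodic processes carries over to discounted control with finitely many actions. In regular environments, a growing ESN trained by Algorithm~\ref{alg} learns the optimal value functional in time average, and its asymptotic regret can be made smaller than any tolerance fixed in advance. No agent achieves vanishing regret on this whole class. With noiseless real-valued sensors, no agent can guarantee an asymptotic regret below $1/4$.

The positive result is a consistency theorem and comes with no rate. The reservoir is exponentially large in the window length, and after whitening it acts as a lookup table on quantised windows. We have not proved convergence of the unwhitened rule in \cite{Hart}, nor treated reservoirs with dense i.i.d.\ weights. Theorem~\ref{thm:forget} holds for every agent, so it is available for the analysis of such methods. Unbounded states and continuous actions, as in the original market making problem, are further natural directions.

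\end{document}
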